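# Marginal effects in fixed-effect panel data models without strict exogeneity: Asymptotic normality and the minimax rate under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies estimation of the gradient of a Hölder-smooth regression function at an interior point, in a panel with additive fixed effects, $n$ independent individuals and $T\to\infty$ periods. The error has mean zero given the current regressor only, so feedback and serial correlation may both be present. Each individual's process is stationary and strong mixing, and satisfies local density and moment bounds. We propose a local polynomial estimator based on differences between distant blocks of periods. It is asymptotically normal under continuity and bandwidth conditions which allow most individuals to have no observation in the kernel window. For polynomial mixing of order above two, we find the exact minimax rate for every relative size of $n$ and $T$, and show that the estimator attains it. For geometric mixing, the usual nonparametric rate becomes attainable when $T/\ln n$ passes an explicit constant.

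*AMS subject classifications:* primary 62G08; secondary 62C20, 62M10.

*Keywords:* Contemporaneous exogeneity; Fixed effects; Local polynomial estimation; Minimax rate; Panel data; Strong mixing.

## 1. Introduction

Fixed effects in a nonparametric panel regression are usually removed by comparing periods of the same individual. This is harmless when the errors have mean zero given the regressors of all periods, i.e., under strict exogeneity. If shocks affect later regressors, or if lags are omitted, the comparison creates a bias [13]. It is then unclear how long the panel must be for marginal effects to be estimated as accurately as without fixed effects.

Our starting point is Theorem 1 of Lee, Mukherjee and Ullah [9]. They subtract kernel-weighted individual means and obtain a normal limit for the resulting gradient estimator, with the variance of an ordinary local linear fit. They assume strict exogeneity, serially uncorrelated errors and $Th^d\to\infty$, where $h$ is the bandwidth and $d$ the number of regressors. The last condition says that every individual visits the kernel window many times.

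In this paper, we obtain a normal limit with the same variance without these three conditions. We assume that regressors and errors are jointly stationary and strong mixing, with local density and moment bounds, and that the error has mean zero given the current regressor. The remaining restriction on $T$ is explicit, and we show that it is sharp. Suppose that the regression function has Hölder smoothness $\nu>1$, that the errors have $p\ge4$ local moments, and that the mixing coefficients are bounded by a multiple of $j^{-a}$ with $a>2$. As $T\to\infty$, with $n\ge2$ arbitrary, the minimax rate for the gradient at an interior point is

$$
r_{n,T}=(nT)^{-(\nu-1)/(2\nu+d)}+T^{-\gamma(\nu-1)},\tag{1}
$$

where $\gamma=\min(\gamma_1,\gamma_2)$ and

$$
\gamma_1=\frac{a(p-1)}{p\nu+(p-2)\min(\nu,d)},\qquad \gamma_2=\frac{(a+1)(p-1)}{p\nu+(p-1)d}.
$$

The first term in (1) is Stone's rate [17] for $nT$ observations, which we call the oracle rate. The second term is the cost of the fixed effects. The oracle rate is therefore attainable if and only if $n=O(T^{\gamma(2\nu+d)-1})$.

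Several lines of work are close to ours. For short panels with exogenous regressors, kernel estimators based on iteration, backfitting or marginal integration are given in [6,10,14]. Su and Lu [18] treat nonparametric dynamic panels through an integral equation, and Lee [8] corrects the bias of a within-group series estimator for such panels. In these dynamic models the error has mean zero given the past, a restriction across periods that we do not impose. In parametric models, analytical and jackknife corrections remove leading terms of the bias [1,2,3]; for example, the half-panel jackknife of Chudik et al. [1] is valid when $n/T^3\to0$. Mikusheva et al. [12] remove fixed effects in linear models using only pairs of observations that satisfy known exclusion restrictions. They also show that contemporaneous exogeneity alone leaves no identifying variation. Our results measure how much of that variation is restored by mixing. To our knowledge, neither the rate (1) nor the resulting thresholds have been obtained before.

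The estimator combines familiar devices: long differences [4], leaving out neighbouring periods [12,16], a series fit followed by a kernel step [7], and sample splitting [15]. The main new ingredients are a covariance bound for distant blocks (Lemma 1) and a pair of indistinguishable models that matches it (Lemma 4).

Section 2 defines the estimator. Section 3 gives its limit distribution and the minimax results. Section 4 compares it with the local within-transformation, and Section 5 concludes. Proofs are in the Appendix.

## 2. Fixed-effect local polynomial estimation and distant-block differencing

We observe $(y_{i,t},X_{i,t})\in\mathbb R\times\mathbb R^d$ for $i\in\{1,\dots,n\}$ and $t\in\{1,\dots,T\}$, where

$$
y_{i,t}=m(X_{i,t})+\eta_i+u_{i,t}.\tag{2}
$$

The $\eta_i$ are unrestricted constants. If they are random, we condition on them. The target is the gradient $\mathcal D_m(x)$ at a given point $x$. We use only observations in a fixed cube $\mathcal U$ that has $x$ in its interior, and we rescale so that $\mathcal U=[0,1]^d$. Let $\iota_{i,t}=\mathbf 1(X_{i,t}\in\mathcal U)$.

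We form blocks of $k$ consecutive periods. Each block $I$ has a partner $I'$ at distance $\ell$. There are two designs.

* In the *quarter design*, $k=\lfloor T/4\rfloor$ and the first $4k$ periods are cut into four blocks. The first and third are partners, as are the second and fourth. Thus $\ell=k+1$.
* In the *end design*, $k=\lfloor\phi T\rfloor$ for a fixed $\phi\in(0,1/3]$. The only blocks are the first $k$ and the last $k$ periods. Thus $\ell=T-2k+1$.

The end design is needed only in Theorem 3. We also split the individuals into two fixed groups, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

For the first step, divide $\mathcal U$ into $\lceil1/h\rceil^d$ equal cubes, called cells. Let $\mathcal S$ be the space of functions that are polynomials of degree at most $q$ on each cell, and let $\mathcal S_0$ consist of those with integral zero. For each group $G$, let $\tilde m_G$ minimize

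$$
\sum_{i\in G}\sum_I\sum_{t\in I}\sum_{s\in I'}\iota_{i,t}\iota_{i,s}\{y_{i,t}-y_{i,s}-g(X_{i,t})+g(X_{i,s})\}^2\tag{3}
$$

over $g\in\mathcal S_0$. Write $\tilde m_{-i}$ for the fit from the group that does not contain $i$.

For the second step, let $K$ be a bounded probability density supported in $[-1,1]^d$. Let $P(z)$ be the vector of monomials of degree at most $q$, and let $J$ be the selection matrix with $JP(z)=z$. With $Z_{i,t}=(X_{i,t}-x)/h$, let $\hat\theta$ minimize

$$
\sum_{i=1}^n\sum_I\sum_{t\in I}\sum_{s\in I'}K(Z_{i,t})\,\iota_{i,s}\{y_{i,t}-y_{i,s}+\tilde m_{-i}(X_{i,s})-\theta^\top P(Z_{i,t})\}^2.\tag{4}
$$

The estimator is $\hat\beta(x)=J\hat\theta/h$. Both steps are linear least squares problems, and we take the solution of minimum norm in case of ties.

The fixed effects cancel exactly in (3) and (4). The periods $t$ and $s$ are far apart, which controls the bias from feedback. Only $X_{i,t}$ has to lie in the kernel window, so repeated visits to the window are not needed.

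## 3. Statistical properties

Limits are taken as $T\to\infty$, with $n=n_T\ge2$ arbitrary. The model may change with $T$. The constants $\nu>1$, $a>2$, $p\in[4,\infty)$ and $0<c_0\le1<C_0$, and the sequence $\alpha(\cdot)$ below, do not. We take $q=\lceil\nu\rceil-1$ and write $|F|$ for the Lebesgue measure of a set $F$.

**Assumption A.**

(i) The Borel function $m$ is $q$ times continuously differentiable on $\mathcal U$. Its derivatives of order $q$ are Hölder there, with exponent $\nu-q$ and constant $C_0$.

(ii) The processes $(X_{i,t},u_{i,t})_{t\in\mathbb Z}$ are independent across $i$ and strictly stationary. Their strong mixing coefficients are bounded by a nonincreasing sequence $\alpha(j)=O(j^{-a})$.

(iii) $E(u_{i,t}\mid X_{i,t})=0$.

(iv) On $\mathcal U$, $X_{i,t}$ has a density $f_i\ge c_0$.

(v) For all $i$, all periods $r,s,t$ with $s\ne t$, and all Borel sets $F,F'\subset\mathcal U$,

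$$
\begin{aligned}
E\{(1+\iota_{i,r}|u_{i,r}|^p)\mathbf 1(X_{i,t}\in F)\}&\le C_0|F|,\\
E\{(1+\iota_{i,r}|u_{i,r}|^p)\mathbf 1(X_{i,t}\in F,\,X_{i,s}\in F')\}&\le C_0|F||F'|.
\end{aligned}
$$

Individuals may have different laws, so the regressors may depend on the fixed effects. The mixing rate in [9] implies the rate in (ii), although we impose it on regressors and errors jointly. Condition (v) holds on a small cube under the density and moment conditions of [9], read as uniform bounds. No smoothness of $f_i$ is assumed.

**Assumption B.** $h\to0$, $nTh^d\ge(nT)^\epsilon$ for some fixed $\epsilon>0$, and $\alpha(\ell)/(Th^d)\to0$.

The last condition replaces $Th^d\to\infty$, and it holds whenever $T^{a+1}h^d\to\infty$. The dependence that remains between partner blocks is measured by

$$
\Delta=\min\left\{\alpha(\ell)^{1/2},\ \alpha(\ell)^{1-1/p}h^{-d(1-2/p)}\right\}+\left\{\frac{\alpha(\ell)}{kh^d}\right\}^{1-1/p},\tag{5}
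$$

which tends to zero under Assumption B. We put $\Delta^*=0$ under strict exogeneity, i.e., if $E(u_{i,t}\mid X_{i,1},\dots,X_{i,T})=0$ for all $i$ and $t$. Otherwise we put $\Delta^*=\Delta$.

Let $\Gamma=\int PP^\top K$, let $\omega(z)=J\Gamma^{-1}P(z)K(z)$ be the equivalent kernel, and let $\Omega=\int\omega\omega^\top$. Both $\Gamma$ and $\Omega$ are positive definite. With $\pi_i=\Pr(X_{i,t}\in\mathcal U)$ and $\sigma_i^2(z)=E(u_{i,t}^2\mid X_{i,t}=z)$, define

$$
B(x)=\frac1h\int\omega(z)m(x+hz)\,dz-\mathcal D_m(x),\qquad
V(x)=\frac{n^{-1}\sum_i\pi_i^2f_i(x)\sigma_i^2(x)}{\{n^{-1}\sum_i\pi_if_i(x)\}^2}\,\Omega .
$$

The term $B(x)=O(h^{\nu-1})$ is a pure smoothing bias.

**Theorem 1.** *Let Assumptions A and B hold.*

*(a) For either design, $h\|\hat\beta(x)-\mathcal D_m(x)\|=O_p(\rho)$, where $\rho=(nTh^d)^{-1/2}+h^\nu+\Delta^*$.*

*(b) Use the quarter design. Suppose that the functions $f_i$ and $\sigma_i^2$ are equicontinuous at $x$, and that the $\sigma_i^2(x)$ are bounded away from zero. If $n\to\infty$, $nTh^{d+2\nu}=O(1)$ and $(nTh^d)^{1/2}\Delta^*\to0$, then*

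$$
\sqrt{nTh^{d+2}}\;V(x)^{-1/2}\{\hat\beta(x)-\mathcal D_m(x)-B(x)\}\rightsquigarrow\mathcal N(0,I_d).
$$

Suppose that individuals are identically distributed, $K$ is symmetric and $q\le2$. With $\kappa_{2j}=\int zz^\top K^j(z)\,dz$, we then have $\omega(z)=\kappa_{21}^{-1}zK(z)$ and

$$
V(x)=\frac{\sigma^2(x)}{f(x)}\kappa_{21}^{-1}\kappa_{22}\kappa_{21}^{-1},
$$

which is the variance in Theorem 1 of [9].

The next result shows that the restriction imposed by $\Delta$ applies to every estimator. Let $\mathcal P(\alpha)$ be the set of all models (2) that satisfy Assumption A with given constants and a given sequence $\alpha$.

**Theorem 2.** *Let $\alpha(j)=C_0j^{-a}$ and let $r_{n,T}$ be given by (1). For either design and $h=\max\{(nT)^{-1/(2\nu+d)},T^{-\gamma}\}$,*

$$
\lim_{M\to\infty}\limsup_{T\to\infty}\sup_{\mathcal P(\alpha)}\Pr\{\|\hat\beta(x)-\mathcal D_m(x)\|>Mr_{n,T}\}=0.\tag{6}
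$$

*Conversely, there is a $c>0$ such that*

$$
\liminf_{T\to\infty}\,\inf_{\check\beta}\sup_{\mathcal P(\alpha)}\Pr\{\|\check\beta-\mathcal D_m(x)\|\ge c\,r_{n,T}\}\ge1/4,\tag{7}
$$

*where the infimum is over all estimators.*

Take $h\asymp(nT)^{-1/(2\nu+d)}$. If $n\to\infty$ and $n=o(T^{\gamma(2\nu+d)-1})$, the proof of Theorem 2 gives $\Delta=o(h^\nu)$, so all the growth conditions of Theorem 1(b) hold. If instead $n/T^{\gamma(2\nu+d)-1}\to\infty$, no estimator has the oracle rate uniformly. For example, when $d=1$, $\nu=3$, $p=4$ and $a=6$, the boundary is $n\asymp T^8$.

Under geometric mixing the boundary is logarithmic, and we can identify its constant.

**Theorem 3.** *Let $\alpha(j)=C_0e^{-\varsigma j}$ with $\varsigma>0$, let $n\to\infty$, and put*

$$
c_*=\frac{p\nu+(p-1)d}{\varsigma(p-1)(2\nu+d)}.
$$

*(a) If $\liminf T/\ln n>c_*$, then (6) holds with the oracle rate in place of $r_{n,T}$, for $h=(nT)^{-1/(2\nu+d)}$ and the end design with $\phi$ small enough.*

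*(b) If $\limsup T/\ln n<c_*$, then (7) holds with $r_{n,T}$ replaced by a sequence whose ratio to the oracle rate tends to infinity.*

**Remark 1** (*Smoothness*). In [9], a bias of order $h^2$ and the rate $(nT)^{-2/(d+6)}$ are stated for twice differentiable $m$. By Stone's bound, that rate cannot hold uniformly with only two bounded derivatives. The comparable case here is $\nu=3$.

**Remark 2** (*Source of the lower bound*). The second term in (1) comes from two models with different gradients but the same law of $(X_{i,t},y_{i,t}-y_{i,1})_{t\le T}$. In one, movements of the regressor precede a long shift in the error. In the other, they follow such a shift. A window of $T$ periods cannot tell these apart when the level $\eta_i$ is unrestricted. The bound does not apply to models known to be sequentially exogenous, as in [8,18].

## 4. Discussion

One may ask whether the local within-transformation of [9] already tolerates feedback. The simplest dynamic panel shows that it does not. Let the $y_{i,t}$ be iid uniform on $[0,1]$ and let $X_{i,t}=y_{i,t-1}$, so that $m=0$ and $\eta_i=1/2$. Let $\hat\beta_{LW}$ be the estimator in Eq. (6) of [9] at $x=1/2$, computed with the uniform kernel on $[-1,1]$.

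**Proposition 1.** *In this model, if $n\to\infty$, $h\to0$ and $Th\to\infty$, then*

$$
\hat\beta_{LW}=-\frac{1+o_p(1)}{T}+O_p\{(nTh^3)^{-1/2}\}.
$$

Localizing in the regressor thus leaves a Nickell bias that does not shrink with the bandwidth. For $h\asymp(nT)^{-1/7}$, the condition $Th\to\infty$ requires $n=o(T^6)$. Within that range, the bias dominates the sampling error once $n/T^{5/2}\to\infty$.

In the same model we can take $\alpha(j)=0$ for $j\ge2$, so $\Delta=0$. Theorem 1(b), with $\nu=3$ and the same bandwidth, then applies whenever $n,T\to\infty$, however slowly $T$ grows.

## 5. Conclusions

Under stationarity, strong mixing and local density and moment bounds, marginal effects in a fixed-effect panel can be estimated from the contemporaneous conditional mean restriction alone. Differencing between distant blocks attains the minimax rate under polynomial mixing of order above two, and the sharp logarithmic threshold under geometric mixing.

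The results concern an interior point, a scalar bandwidth and individual effects only. The bandwidth in Theorem 2 depends on $\nu$ and, when the oracle rate is out of reach, on $a$ and $p$. We have not studied data-driven bandwidths or time effects.

## Appendix

Throughout, $C$ and $c$ are positive constants that do not depend on $i$, $n$, $T$, $h$ or the model, and $T$ is large. We drop $i$ when possible and write $\alpha=\alpha(\ell)$. In both designs, $k\asymp T$ and $\ell>k$. The norms $\|\cdot\|_r$ refer to Lebesgue measure on $\mathcal U$. Moving a constant into the fixed effects, we assume in the upper bounds that $\int_{\mathcal U}m=0$.

For a block $I$ and a sequence $v_t$, put

$$
\langle v\rangle=\frac1k\sum_{t\in I}\iota_tv_t,\qquad\langle v\rangle'=\frac1k\sum_{s\in I'}\iota_sv_s .
$$

Inside these brackets, a function $g$ stands for the sequence $g(X_t)$. The symbol $\chi_t$ denotes either $1$ or $u_t$. We write $\mathbb A$ for the average over individuals and blocks, and $\mathbb A_G$ for that average within a group.

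We call $(v_t)_{t\in I}$ a *local weight* if it is a function of the variables in block $I$ and

$$
|v_t|\le Ch^{-d}\mathbf 1(X_t\in F)\quad\text{for a nonrandom }F\subset\mathcal U\text{ with }|F|\le Ch^d .
$$

Let $S$ and $U$ be measurable with respect to $\sigma$-fields whose mixing coefficient is at most $\alpha$. If $|S|\le b$ and $|U|\le\tau$, then $|\mathrm{cov}(S,U)|\le4\alpha b\tau$ [5, Theorem A.5]. Suppose instead that $|S|\le b$ and $E(|S||U|^r)+E|S|\,E|U|^r\le M$ for some $r>1$. Truncating $U$ at $\tau$ bounds the covariance by $4\alpha b\tau+M\tau^{1-r}$. Optimizing over $\tau$ gives

$$
|\mathrm{cov}(S,U)|\le5(\alpha b)^{1-1/r}M^{1/r}.\tag{A.1}
$$

Lemmas 1–3 are stated under Assumptions A and B.

**Lemma 1.** *Let $v$ be a local weight, and let $\zeta$ be a function of the variables in $I'$ with $|\zeta|\le1$. Then*

$$
|\mathrm{cov}(\langle v\chi\rangle,\zeta)|\le C\Delta,\qquad|\mathrm{cov}(\langle v\rangle,\langle u\rangle')|\le C\Delta .
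$$

**Proof.** Let $D_t=\mathbf 1(X_t\in F)$ and $N=\sum_{t\in I}D_t$. By A(v),

$$
E\{|\langle v\chi\rangle|^p\mathbf 1(N=1)\}\le C(kh^d)^{-p}\sum_{t\in I}E(D_t|\chi_t|^p)\le C(kh^d)^{1-p}.
$$

For $r\in\{2,p\}$ and $N\ge2$, we have $N^{r-1}\le2k^{r-2}(N-1)$. Hölder's inequality and A(v) therefore give

$$
E\{|\langle v\chi\rangle|^r\mathbf 1(N\ge2)\}\le C(kh^d)^{-r}k^{r-2}\sum_{t\ne s}E(D_tD_s|\chi_t|^r)\le Ch^{-d(r-2)} .
$$

Apply (A.1) with $S=\zeta$ to each part. The part with $N=1$ yields the last term of (5), and the part with $N\ge2$ yields the minimum. This proves the first bound.

For the second bound, let $U=\langle u\rangle'$, so that $|U|^p\le\langle|u|^p\rangle'$ and $E|U|^p\le C$. The variable $S_1=\langle v\rangle\mathbf 1(N=1)$ satisfies $|S_1|\le C/(kh^d)$ and $E\{|S_1|(1+|U|^p)\}\le C$. By (A.1), $|\mathrm{cov}(S_1,U)|\le C\{\alpha/(kh^d)\}^{1-1/p}$.

The variable $S_2=\langle v\rangle\mathbf 1(N\ge2)$ satisfies $|S_2|\le Ch^{-d}$ and $S_2^2\le C(kh^d)^{-2}\sum_{t\ne s}D_tD_s$. Hence $E\{S_2^2(1+|U|^p)\}\le C$ by A(v). Write $S_2=\sum_bS^{(b)}$, where $S^{(b)}=S_2\mathbf 1(b/2<|S_2|\le b)$ and $b$ runs over $Ch^{-d}2^{-j}$ for $j\ge0$. Then $E\{|S^{(b)}|(1+|U|^p)\}\le C/b$. Using this moment bound in (A.1), and also directly, we get

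$$
|\mathrm{cov}(S^{(b)},U)|\le C\min\{\alpha^{1-1/p}b^{1-2/p},\,1/b\}.
$$

Summing the first bound over all $b$ gives $C\alpha^{1-1/p}h^{-d(1-2/p)}$. Using the first bound for $b\le\alpha^{-1/2}$ and the second otherwise gives $C\alpha^{1/2}$. □

**Lemma 2.** *Let $v_t=v(X_t)$ be a local weight and let $g$ be bounded. Uniformly in $i$ and $v$:*

*(a) $\mathrm{var}\langle v\chi\rangle\le C/(kh^d)$, $\mathrm{var}\langle g\rangle\le C\|g\|_\infty^2/k$ and $E\langle u\rangle^2\le C/k$. These bounds hold for blocks of any length $k$.*

*(b) $\mathrm{var}(\langle v\chi\rangle\langle g\rangle')\le C\|g\|_\infty^2/(kh^d)$.*

*(c) $E(\langle v\rangle\langle u\rangle')^2+E\{\langle vu\rangle(\langle1\rangle'-\pi_i)\}^2=o\{1/(kh^d)\}$.*

**Proof.** For $j=|t-s|\ge1$, we claim that

$$
|\mathrm{cov}(v_t\chi_t,v_s\chi_s)|\le C\min\{1,\,h^{-d}\alpha(j)^{1/2}\}.\tag{A.2}
$$

The bound $C$ follows from A(v). For the other bound, replace $\chi$ by $\chi\mathbf 1(|\chi|\le\tau)$ in both factors. The covariance is then at most $C\alpha(j)h^{-2d}\tau^2$. The replacement changes $\chi_t\chi_s$ by at most $(\chi_t^4+\chi_s^4)/\tau^2$. By A(v), $|v_tv_s|(\chi_t^4+\chi_s^4)$ has bounded expectation, both under the joint law and under the product of the marginal laws. The covariance thus changes by at most $C/\tau^2$, and optimizing over $\tau$ proves (A.2).

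Since $a>2$, we have $\sum_j\alpha(j)^{1/2}<\infty$. Together with $E(v_t\chi_t)^2\le Ch^{-d}$, this gives the first bound in (a). The other two follow from the same argument with $h=1$ and $F=\mathcal U$, because $E\langle u\rangle=0$.

Part (b) follows from (a), the bound $|E\langle v\chi\rangle|\le C$, and the inequality $\mathrm{var}(S\zeta)\le2\,\mathrm{var}(S)+2(ES)^2\mathrm{var}(\zeta)$ for $|\zeta|\le1$.

For (c), let $(\chi,U)$ be either $(1,\langle u\rangle')$ or $(u,\langle1\rangle'-\pi_i)$. In both cases $EU^2\le C/k$. Write

$$
\langle v\chi\rangle^2=(kh^d)^{-1}\langle\tilde v\chi^2\rangle+H,\qquad H=k^{-2}\sum_{t\ne s}v_tv_s\chi_t\chi_s,
$$

where $\tilde v=h^dv^2$ is a local weight. The Cauchy–Schwarz inequality, Lemma 1 and A(v) give

$$
\{E(\langle\tilde v\chi^2\rangle U^2)\}^2\le E\{\langle\tilde v\rangle\min(U^2,1)\}\;E\{\langle\tilde v\chi^4\rangle(U^2+U^4)\}\le C(1/k+\Delta)\to0 .
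$$

Next, $E|H|\le C$. In the first case, $|H|\le Ch^{-2d}$ and $E(|H|U^4)+EU^4\le C$. In the second case, $U^2\le1$ and, by Jensen's inequality, $EH^2\le Ch^{-2d}$. In either case (A.1) with $r=2$ gives $|\mathrm{cov}(H,U^2)|\le C\alpha^{1/2}h^{-d}$. Hence $kh^d|E(HU^2)|\le C(h^d+k\alpha^{1/2})\to0$. □

Define $\Psi(v)=\langle vu\rangle\langle1\rangle'-\langle v\rangle\langle u\rangle'$. For a local weight $v_t=v(X_t)$, A(iii) shows that $E\Psi(v)$ is a difference of two covariances covered by Lemma 1. It is zero under strict exogeneity. With Lemma 2(b,c), we obtain

$$
|E\Psi(v)|\le C\Delta^*,\qquad\mathrm{var}\,\Psi(v)\le C/(kh^d),\qquad E\{\mathbb A_G\Psi(v)\}^2\le C\rho^2.\tag{A.3}
$$

**Lemma 3.** *For either group, $\|\tilde m_G-m\|_2=O_p(\rho)$.*

**Proof.** Define the positive semidefinite form

$$
\hat Q(g,g^*)=\mathbb A_G\,k^{-2}\sum_{t\in I}\sum_{s\in I'}\iota_t\iota_s(g_t-g_s)(g^*_t-g^*_s).
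$$

We first show that, with probability tending to one,

$$
\hat Q(g,g)\ge c\|g\|_2^2\quad\text{for all }g\in\mathcal S_0.\tag{A.4}
$$

It suffices to use one pair $(I,I')$. By equivalence of norms on polynomials, $\sup_Fg^2\le Ch^{-d}\int_Fg^2$ for each cell $F$ and each $g\in\mathcal S$. We distinguish two cases.

*Case 1: $n\ge(nT)^{\epsilon/2}$.* Put $M=2C_0/c_0$. Let $e_t$ indicate that $X_t\in\mathcal U$ and that at most $Mkh^d$ other periods of the same block fall in the cell of $X_t$. For a Borel subset $F'$ of a cell, Markov's inequality and A(v) give $\Pr(X_t\in F',e_t=0)\le C_0|F'|/M$. Thus

$$
\Pr(X_t\in F',e_t=1)\ge c_0|F'|/2.\tag{A.5}
$$

Consider the smaller form

$$
Q_i(g)=k^{-2}\sum_{t\in I}\sum_{s\in I'}e_te_s(g_t-g_s)^2=\langle eg^2\rangle\langle e\rangle'+\langle e\rangle\langle eg^2\rangle'-2\langle eg\rangle\langle eg\rangle',
$$

and let $g\in\mathcal S_0$ with $\|g\|_2=1$. Each cell retains at most $1+Mkh^d$ periods of each block, so $Q_i(g)\le R:=C\{1+1/(kh^d)\}$.

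If the two blocks were independent, (A.5) would give

$$
EQ_i(g)\ge(c_0/2)^2\iint\{g(z)-g(z')\}^2\,dz\,dz'=c_0^2/2 .
$$

Dependence adds three covariances. The first two are $O(\Delta)$, by Lemma 1 applied cell by cell. For the third, split $g$ according to whether $|g|\le\tau$. The part above $\tau$ has $L^1$ norm at most $1/\tau$. By A(v) and the mixing inequality, the covariance is at most $4\alpha\tau^2+C/\tau$ in absolute value, and hence is $O(\alpha^{1/3})$. Therefore $EQ_i(g)\ge c_0^2/4$ for large $T$.

We now use the matrix Chernoff inequality [19, Theorem 1.1]. For independent positive semidefinite $D\times D$ matrices of norm at most $R$, whose expected sum has smallest eigenvalue $\mu$, the smallest eigenvalue of the sum exceeds $\mu/2$ with probability at least $1-De^{-\mu/(8R)}$. Here $D=\dim\mathcal S_0\le CnT$ and $\mu/R\ge c\min(n,nkh^d)\ge c(nT)^{\epsilon/2}$. This proves (A.4) in Case 1.

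*Case 2: $n<(nT)^{\epsilon/2}$.* Then $Th^d\ge T^{\epsilon/2}$. Fix an integer $b>2/\epsilon$. Inside $I$, take $b$ runs of length $k_1=\lfloor k/(2b)\rfloor$, separated by $k_1$ periods. For a cell and a run, form the empirical Gram matrix of an orthonormal polynomial basis of that cell. Its expectation has smallest eigenvalue at least $c_0$, and its entries have variance at most $C/(k_1h^d)$ by Lemma 2(a). So its smallest eigenvalue is below $c_0/2$ with probability at most $CT^{-\epsilon/2}$.

This happens in all $b$ runs with probability at most $CT^{-b\epsilon/2}+b\alpha(k_1)=o(1/T)$. There are at most $CT$ cells. Thus each individual satisfies, with probability $1-o(1)$ uniformly in $i$,

$$
\langle g^2\rangle\ge c\|g\|_2^2\ \text{ for all }g\in\mathcal S,\qquad\langle1\rangle'\ge c_0/2,
$$

where the second inequality uses Lemma 2(a). By Markov's inequality, at least half of the group does so with probability tending to one. Apply the first inequality to $g-g(X_s)$, whose norm is at least $\|g\|_2$ when $g\in\mathcal S_0$, and sum over $s\in I'$ with $\iota_s=1$. This proves (A.4) in Case 2.

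To finish, take $m_0\in\mathcal S_0$ with $\|m-m_0\|_\infty\le Ch^\nu$, obtained by centering the cellwise Taylor polynomials. For $g=\tilde m_G-m_0$, the normal equations of (3) give

$$
\hat Q(g,g)=\hat Q(g,m-m_0)+\hat Q(g,u)\le Ch^\nu\hat Q(g,g)^{1/2}+2\mathbb A_G\Psi(g).
$$

Let $(\varphi_j)$ be an orthonormal basis of $\mathcal S$ with each element supported in one cell. It has $O(h^{-d})$ elements, and each $h^{-d/2}\varphi_j$ is a local weight. By (A.3), $\sum_jE\{\mathbb A_G\Psi(\varphi_j)\}^2\le C\rho^2$, so $|\mathbb A_G\Psi(g)|\le\|g\|_2\,O_p(\rho)$. With (A.4), this gives $\hat Q(g,g)^{1/2}=O_p(\rho)$ and then $\|g\|_2=O_p(\rho)$. □

**Proof of Theorem 1.** Write $m(z)=\theta_0^\top P\{(z-x)/h\}+R_m(z)$, where the first term is the Taylor polynomial at $x$. Then $J\theta_0=h\mathcal D_m(x)$, and $|R_m|\le Ch^\nu$ on the kernel window, which lies in $\mathcal U$. Put $W_t=h^{-d}K(Z_t)P(Z_t)$ and $\delta_i=\tilde m_{-i}-m$. The normal equations of (4) are

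$$
\hat\Gamma(\hat\theta-\theta_0)=A_1+A_2+A_3,
$$

where

$$
\hat\Gamma=\mathbb A\langle WP(Z)^\top\rangle\langle1\rangle',\quad A_1=\mathbb A\langle WR_m\rangle\langle1\rangle',\quad A_2=\mathbb A\Psi(W),\quad A_3=\mathbb A\langle W\rangle\langle\delta_i\rangle' .
$$

*Part (a).* The entries of $W$, $WP(Z)^\top$ and $h^{-\nu}WR_m$ are local weights. Lemmas 1 and 2(b) give

$$
\hat\Gamma=\frac1n\sum_i\pi_i\int P(z)P(z)^\top K(z)f_i(x+hz)\,dz+o_p(1).
$$

The leading matrix is at least $c_0^2\Gamma$, so $\hat\Gamma^{-1}=O_p(1)$. We have $E\|A_1\|\le Ch^\nu$, and $A_2=O_p(\rho)$ by (A.3). For the part of $A_3$ from one group, condition on the other group. Then $\delta_i=\delta$ is fixed, and A(v) bounds the expected norm by $C\|\delta\|_1\le C\|\delta\|_2$. Lemma 3 gives $A_3=O_p(\rho)$, which proves (a). All these bounds are uniform over $\mathcal P(\alpha)$.

*Part (b): linearization.* Now $\rho\asymp(nTh^d)^{-1/2}$. Let $\bar f=n^{-1}\sum_i\pi_if_i(x)$ and $w_t=J\Gamma^{-1}W_t=h^{-d}\omega(Z_t)$. Equicontinuity gives $\hat\Gamma=\bar f\,\Gamma+o_p(1)$, so

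$$
h\{\hat\beta(x)-\mathcal D_m(x)\}=\bar f^{-1}J\Gamma^{-1}(A_1+A_2+A_3)+o_p(\rho).
$$

Since $\int\omega P^\top=J$, we have $\int\omega=0$ and $hB(x)=\int\omega(z)R_m(x+hz)\,dz$. Lemmas 1 and 2(b) then give $J\Gamma^{-1}A_1=\bar fhB(x)+o_p(h^\nu)$.

For $A_3$, condition as before and split $\delta$ according to whether $|\delta|\le\tau\|\delta\|_2$. By $\int\omega=0$ and equicontinuity, $\max_i\|Ew_{i,t}\|=o(1)$. Apply Lemmas 1 and 2(b) to the bounded part of $\delta$, and A(v) to the rest. The conditional expectation of $\|\mathbb A_G\langle w\rangle\langle\delta\rangle'\|$ is then at most

$$
C\|\delta\|_2\left[\tau\{o(1)+\Delta+(nTh^d)^{-1/2}\}+1/\tau\right].
$$

As $\tau$ is arbitrary, $J\Gamma^{-1}A_3=o_p(\rho)$.

Finally, $\Psi(w)-\pi_i\langle wu\rangle$ has mean $O(\Delta^*)=o(\rho)$ by (A.3), and variance $o\{1/(kh^d)\}$ by Lemma 2(c). Hence

$$
h\{\hat\beta(x)-\mathcal D_m(x)-B(x)\}=\bar f^{-1}\mathbb A\,\pi_i\langle wu\rangle+o_p\{(nTh^d)^{-1/2}\}.\tag{A.6}
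$$

*Part (b): normality.* Fix a unit vector $e$, and put $v_t=e^\top w_t$ and $Y_i=\{h^d/(4k)\}^{1/2}\sum_{t\le4k}v_{i,t}u_{i,t}$. The $Y_i$ are independent and centered. By (A.2), serial covariances contribute at most $C\sum_j\min\{h^d,\alpha(j)^{1/2}\}=o(1)$ to their variances. So, uniformly in $i$,

$$
\mathrm{var}(Y_i)=f_i(x)\sigma_i^2(x)\,e^\top\Omega e+o(1).
$$

We check Lindeberg's condition. Fix $\tau\ge1$ and cut $\{1,\dots,4k\}$ into $M\le1+\tau Th^d$ segments of length $b=\lceil h^{-d}/\tau\rceil$, the last possibly shorter. Set $v_t^\circ=v_t$ if $|u_t|>\tau$ or if another period of the same segment falls in the kernel window. Set $v_t^\circ=0$ otherwise. Let $Y'$ be the centered version of $Y$ computed with $v^\circ$, and let $Y''=Y-Y'$.

By A(v), $h^dE(v_t^\circ u_t)^2\le C(\tau^{-2}+bh^d)$. The proof of (A.2) bounds the covariance of the $v_t^\circ u_t$ at lag $j\ge1$ by $C$, and by $Ch^{-d}\alpha(j-2b)^{1/2}$ when $j>3b$. Since $b\to\infty$ and $bh^d\to1/\tau$,

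$$
\limsup_{T\to\infty}\max_iE(Y_i')^2\le C/\tau.\tag{A.7}
$$

Each segment contains at most one nonzero term $(v_t-v_t^\circ)u_t$. Thus $Y''=(4kh^d)^{-1/2}\sum_{j\le M}\Xi_j$, where the $\Xi_j$ are centered, are bounded by $C\tau$, and have mixing coefficients at most $\alpha(\cdot)$. For $j_1\le\dots\le j_4$ with largest gap $j^*$, splitting the product at that gap gives

$$
|E(\Xi_{j_1}\Xi_{j_2}\Xi_{j_3}\Xi_{j_4})|\le C_\tau\{\alpha(j^*)+\alpha(j_2-j_1)\alpha(j_4-j_3)\},
$$

with $\alpha(0)=1$. Since $j^2\alpha(j)$ is bounded and $\alpha$ is summable, $E(\sum_j\Xi_j)^4\le C_\tau M^2$. If $Th^d\ge1$, this gives $E(Y'')^4\le C_\tau$. If $Th^d<1$, then $(Y'')^2\le C_\tau/(Th^d)$ and $E(Y'')^2\le C$. In both cases $E(Y'')^4\le C_\tau\{1+1/(Th^d)\}=o(n)$.

For any $\varepsilon>0$,

$$
Y^2\mathbf 1(|Y|>\varepsilon\sqrt n)\le4(Y')^2+16(Y'')^4/(\varepsilon^2n).
$$

Take expectations, use (A.7), and let $T\to\infty$ and then $\tau\to\infty$. This proves Lindeberg's condition for $n^{-1/2}\sum_i\pi_iY_i$. The eigenvalues of $V(x)$ are bounded away from zero and infinity, and $4k/T\to1$. The result follows from (A.6) and the Cramér–Wold device, applied along subsequences on which $V(x)$ converges. □

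For the lower bounds, fix an infinitely differentiable probability density $\psi$, supported in $[-1,1]^d$, with nonzero gradient at the origin.

**Lemma 4.** *Let $h\to0$, $b\in\{1,T\}$, $\lambda_0>0$, $A\ge1$ and $1\le\vartheta\le h^{-d}$ satisfy*

$$
Ab\lambda_0\vartheta=h^\nu,\qquad A^p\lambda_0\max\{T,\ b\vartheta,\ (b-1)\vartheta^2\}\le1.\tag{A.8}
$$

*Suppose also that $\lambda_0(T+2b-1-j)_+\le C\alpha(j)$ for all $j\ge1$. Then, for large $T$ and every $n$,*

$$
\inf_{\check\beta}\sup_{\mathcal P(\alpha)}\Pr\{\|\check\beta-\mathcal D_m(x)\|\ge ch^{\nu-1}\}\ge1/2 .
$$

**Proof.** *Construction.* Individuals are independent copies of the following process. Let $\lambda=\varepsilon\lambda_0$ for a small constant $\varepsilon>0$, and let $(\xi_j)_{j\in\mathbb Z}$ be iid Bernoulli$(\lambda)$. Put $L=T+b-1$, $N_t=\xi_t+\dots+\xi_{t+b-1}$ and $\varpi=\Pr(N_t\ge1)\le b\lambda$. On $\mathcal U$, define

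$$
g_1(z)=1-\vartheta h^d+\vartheta\psi\{(z-x)/h\},\qquad g_0=\frac{1-\varpi g_1}{1-\varpi}.
$$

By (A.8), $\varpi\le\varepsilon$ and $\varpi g_1\le C\varepsilon$. So both functions are probability densities, with $g_1\le C\vartheta$ and $g_0\le1+2\varepsilon$. Given $\xi$, draw the $X_t$ independently, from $g_1$ if $N_t\ge1$ and from $g_0$ otherwise. Each $X_t$ is then uniform on $\mathcal U$.

For $e\in\{0,1\}$, model $e$ has $y_t=\eta+V_t^e$, where

$$
V_t^0=A\sum_{j=1}^L\xi_{t-j},\qquad V_t^1=-A\sum_{j=0}^{L-1}\xi_{t+j}.
$$

Set $m^e(z)=E(V_t^e\mid X_t=z)$ and $u_t^e=V_t^e-m^e(X_t)$. Stationarity, A(iii) and A(iv) hold by construction. Since $E(N_t\mid X_t=z)=b\lambda g_1(z)$,

$$
m^0=AL\lambda,\qquad m^1(z)=-A(L-b)\lambda-Ab\lambda g_1(z)=\text{const}-\varepsilon h^\nu\psi\{(z-x)/h\}.
$$

Thus A(i) holds for small $\varepsilon$, the gradients at $x$ differ by a positive multiple of $h^{\nu-1}$, and $\|m^e\|_\infty\le C\varepsilon$.

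*Mixing.* In either model, the variables at times $t\le0$ and those at times $t\ge j$ share at most $(T+2b-1-j)_+$ of the $\xi$'s. In the second family, replace the shared $\xi$'s by independent copies. This makes the two families independent, and it changes the second with probability at most $2\lambda(T+2b-1-j)_+$. That quantity bounds the mixing coefficient, so A(ii) holds for small $\varepsilon$.

*Moments.* A binomial variable with mean $\mu\le1$ has $p$th moment at most $C\mu$. Since $L\lambda\le2\varepsilon$, we get $E|V_r^e|^p\le CA^pT\lambda\le C\varepsilon$. Also, given that one or two specified $\xi$'s equal one, the mean of $1+|V_r^e|^p$ is at most $CA^p$. For $s\ne t$, the sums $N_s$ and $N_t$ share at most $b-1$ terms. Hence (A.8) gives

$$
\begin{aligned}
\vartheta E\{(1+|V_r^e|^p)N_t\}&\le CA^pb\lambda\vartheta\le C\varepsilon,\\
\vartheta^2E\{(1+|V_r^e|^p)N_tN_s\}&\le CA^p\vartheta^2\{(b-1)\lambda+b^2\lambda^2\}\le C\varepsilon .
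\end{aligned}
$$

The density of $X_t$ given $\xi$ is at most $1+2\varepsilon+C\vartheta N_t$, and $|u_r^e|^p\le C(|V_r^e|^p+\varepsilon)$. Conditioning on $\xi$ therefore gives A(v) with constant $1+C\varepsilon$, which is at most $C_0$ for small $\varepsilon$.

*Indistinguishability.* For $1\le t<T$,

$$
V_{t+1}^0-V_t^0=A(\xi_t-\xi_{t-L}),\qquad V_{t+1}^1-V_t^1=A(\xi_t-\xi_{t+L}).
$$

The regressors $X_1,\dots,X_T$ depend on $\xi$ only through $\xi_1,\dots,\xi_L$. All the indices $t-L$ and $t+L$ lie outside $\{1,\dots,L\}$. The regressors and the first differences of $y$ therefore have the same joint law in the two models.

Now draw the $\eta_i$ independently and uniformly from $[-\Lambda,\Lambda]$. Given the processes $X$ and $V^e$, the law of $y_1$ is within total variation $AL/(2\Lambda)$ of that uniform law. The two laws of the full sample are then within $nAL/\Lambda$ of each other. Any estimator must therefore err by at least half the distance between the gradients, with probability at least $(1-nAL/\Lambda)/2$, in one of the models for some value of the fixed effects. Let $\Lambda\to\infty$. □

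**Proof of Theorem 2.** *Upper bound.* We have $\alpha(\ell)\asymp T^{-a}$, and both terms of (5) are nonincreasing in $h$. At $h=T^{-\gamma_1}$ the minimum in (5) is $O(h^\nu)$: use its first entry if $\nu\le d$, and its second entry otherwise. At $h=T^{-\gamma_2}$ the last term is $O(h^\nu)$. Hence $\Delta\le CT^{-\gamma\nu}$ for every $h\ge T^{-\gamma}$. The chosen bandwidth satisfies Assumption B with $\epsilon=2\nu/(2\nu+d)$, and $\rho\le Ch^\nu$. Theorem 1(a) gives (6).

*Lower bound.* It suffices to treat the two terms of (1) separately.

For the first term we use the classical two-point argument [17]. Take $\eta_i=0$, iid uniform regressors, and independent $\mathcal N(0,\sigma^2)$ errors, with $\sigma$ so small that A(v) holds. Compare $m=0$ with $m(z)=\varepsilon h^\nu\psi\{(z-x)/h\}$, where $h=(nT)^{-1/(2\nu+d)}$. The Kullback–Leibler divergence is $\varepsilon^2\int\psi^2/(2\sigma^2)$, which is at most $1/2$ for small $\varepsilon$. By Pinsker's inequality the total variation distance is at most $1/2$. This gives (7) for the first term.

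For the second term, apply Lemma 4 with $\lambda_0=T^{-a-1}$ and $h=T^{-\gamma}$. Its mixing condition holds because $\lambda_0(T+2b-1-j)_+\le3T^{-a}\mathbf 1(j<3T)$.

If $\gamma=\gamma_1$, let $\mu=\min(\nu,d)$ and take

$$
b=T,\qquad\vartheta=h^{-\mu},\qquad A=h^{-(\nu-\mu)/(p-1)}.
$$

Since $T\lambda_0=h^{\{p\nu+(p-2)\mu\}/(p-1)}$, we have $AT\lambda_0\vartheta=h^\nu$ and $A^pT\lambda_0\vartheta^2=1$. So (A.8) holds.

If $\gamma=\gamma_2<\gamma_1$, take

$$
b=1,\qquad\vartheta=h^{-d},\qquad A=h^{-\nu/(p-1)}.\tag{A.9}
$$

Since $\lambda_0=h^{d+p\nu/(p-1)}$, we have $A\lambda_0\vartheta=h^\nu$ and $A^p\lambda_0\vartheta=1$. Moreover, $\gamma_2p\nu<\gamma_1p\nu\le a(p-1)$, so the definition of $\gamma_2$ yields $d\gamma_2\ge1$. Thus $\vartheta\ge T$, and (A.8) holds again. □

**Proof of Theorem 3.** (a) For $h=(nT)^{-1/(2\nu+d)}$, we have $h^{d+p\nu/(p-1)}=(nT)^{-\varsigma c_*}$. Also $\Delta\le2\{\alpha(\ell)h^{-d}\}^{1-1/p}$. So $\Delta\le Ch^\nu$ as soon as $\ell\ge c_*\ln(nT)$. This holds for small $\phi$ and large $T$, because $\ell\ge(1-2\phi)T$. Assumption B then holds, and Theorem 1(a) applies.

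(b) Apply Lemma 4 with $\lambda_0=e^{-\varsigma T}$, with $h$ defined by $\lambda_0=h^{d+p\nu/(p-1)}$, and with the choices (A.9). Then $\vartheta\ge T$ for large $T$, and $\lambda_0(T+1-j)_+\le Ce^{-\varsigma j}$. The ratio of $h^{\nu-1}$ to the oracle rate is $(nTe^{-T/c_*})^{(\nu-1)/(2\nu+d)}$, which tends to infinity. □

**Proof of Proposition 1.** Let $z_t=X_t-1/2$, $D_t=\mathbf 1(|z_t|\le h)$, $N=\sum_{t\le T}D_t$ and $\bar z=\sum_{t\le T}D_tz_t/N$, with $0/0=0$. Then $\hat\beta_{LW}=\sum_iS_i/\sum_iH_i$, where

$$
S=\sum_{t\le T}D_t(z_t-\bar z)z_{t+1},\qquad H=\sum_{t\le T}D_t(z_t-\bar z)^2 .
$$

Given $D=(D_1,\dots,D_T)$, the $z_t$ are independent and centered, with variance $h^2/3$ when $D_t=1$. Hence

$$
E(S\mid D)=-\frac{h^2}{3N}\sum_{t<T}D_tD_{t+1},\qquad E(H\mid D)=\frac{h^2}{3}(N-1)_+ .
$$

By exchangeability, $E(\sum_{t<T}D_tD_{t+1}\mid N)=N(N-1)/T$. So $ES=-EH/T$, and $EH\sim2Th^3/3$.

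The sums $\sum_tD_tz_tz_{t+1}$ and $\sum_tD_tz_{t+1}$ are martingales, and $|\bar z|\le h$. This gives $ES^2\le CTh^3$. Also $EH^2\le h^4EN^2\le C(EH)^2$. Chebyshev's inequality, applied to $\sum_iS_i$ and $\sum_iH_i$, completes the proof. □
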